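\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,theorem,cite}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
{\theorembodyfont{\itshape}\newtheorem{theorem}{Theorem}}
{\theorembodyfont{\itshape}\newtheorem{lemma}{Lemma}}
{\theorembodyfont{\upshape}\newtheorem{definition}{Definition}}
{\theorembodyfont{\upshape}\newtheorem{remark}{Remark}}
{\theorembodyfont{\upshape}\newtheorem{example}{Example}}
\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\NIR}{\Psi_{\rm NIR}}
\newcommand{\ER}{\hspace*{\fill}$\square$}

\begin{document}
\title{Output Impedance Diffusion into\\ Homogeneous Lines: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output impedances change how inductive a power network appears from its sources. Monshizadeh, Monshizadeh, De Persis, and van der Schaft measured this effect by the network inductivity ratio. They expressed it through the algebraic connectivity, for a connected network with homogeneous lines and identical output impedances that are more inductive than the lines. In this paper, we prove their theorem without solving the network equation or diagonalizing any matrix. The resistance matrix is a nonnegative combination of the inductance matrix and the identity, and so the triangle inequality gives the exact bound on how fast the currents can change. The same argument in a weighted norm yields their theorem on non-uniform output inductors, and also admits output resistors if all outputs share one resistance to inductance ratio, below that of the lines. Finally, an example shows that a formula they stated for outputs without a common ratio does not hold in general.
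\end{abstract}

\begin{IEEEkeywords}
Power network, Output impedance, Laplacian matrix, Algebraic connectivity
\end{IEEEkeywords}

\section{Introduction}\label{s:intro}
\IEEEPARstart{I}{nverters} and generators feed a grid through an output impedance, which is often enlarged on purpose to make lossy lines look more inductive. Once this is done, the branches of the circuit no longer share one inductance to resistance ratio. Monshizadeh, Monshizadeh, De Persis, and van der Schaft \cite{MMDS} proposed to use instead the shortest time constant of the injected currents, called the \emph{network inductivity ratio}. Their main result \cite[Thm.~1]{MMDS} computes it from the algebraic connectivity, when the lines are homogeneous and the outputs are identical and more inductive than the lines. A companion result \cite[Thm.~3]{MMDS} treats unequal, purely inductive outputs.

Spectral decomposition is a common tool for such models. It has been used to decouple reduced $RL$ networks \cite{Singh} and to locate stability regions of microgrids \cite{Gorbunov}. The proofs in \cite{MMDS}, which are the only ones we know of for these two results, also take this route. They write the solution as a matrix exponential, diagonalize the Laplacian, split off the zero mode, expand the initial current in the remaining modes, and compare the $n-1$ decay rates. For unequal outputs, the computation is carried out again after a similarity transformation by a matrix square root. Yet only one mode appears in the answer.

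In this paper, we replace these steps by a single estimate $\|\dot I\|\le\sigma_*\|I\|$ on the injected currents $I$. It follows from writing the resistance matrix as a nonnegative combination of the inductance matrix and the identity. The estimate proves both theorems under their original hypotheses, and gives the same constants in the decay bounds.

The tools are classical. We use the variational description of the algebraic connectivity \cite{Fiedler}, \cite[Ch.~4]{Horn}, and the fact that a bound on the speed of a solution limits its decay \cite[Ch.~3]{Khalil}; both are proved below. The splitting is akin to proportional damping in mechanics, and extends the proportionality of resistances and inductances exploited for homogeneous networks in \cite{Caliskan}. The extremal solution and the weighted norm already occur in \cite{MMDS}. Our contribution is the observation that the splitting makes the modal analysis unnecessary.

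Section~\ref{s:measure} recalls the model and the measure. Section~\ref{s:calc} contains the proofs for uniform and non-uniform outputs, followed by an example on the limits of such formulas. Section~\ref{s:concl} concludes the paper.

\section{Model and Measure Definition}\label{s:measure}
We work in the setting of \cite{MMDS}. The grid is a connected undirected graph on $n\ge2$ nodes, with incidence matrix $B$ and line lengths $\tau_1,\dots,\tau_m>0$. Its Laplacian is $\la=B\Gamma B^\top$, where $\Gamma=\diag(\tau_1^{-1},\dots,\tau_m^{-1})$. We write $\I$ for the identity matrix and $\1$ for the vector of ones. Connectedness gives
\[
\im\la=\im B=\{x\in\R^n \mid \1^\top x=0\}\;.
\]
The lines are \emph{homogeneous}: all have resistance $r>0$ and inductance $\ell>0$ per unit length. The injected currents $I$ and the nodal voltages $V$ then obey
\begin{equation}\label{e:lines}
rI+\ell\dot I=\la V\;.
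\end{equation}
When sources with voltages $V_o$ are attached through output impedances, \eqref{e:lines} takes the form $RI+L\dot I=\la V_o$, with matrices $R$ and $L$ specified in Section~\ref{s:calc}. The measure concerns the unforced equation
\begin{equation}\label{e:free}
RI+L\dot I=0\;,\qquad I(0)=I_0\in\im B\;.
\end{equation}

\begin{definition}\label{d:NIR}
Let $M_L$ be the set of rates $\sigma>0$ for which there is a constant $\mu>0$ such that every solution of \eqref{e:free} satisfies
\[
\|I(t)\|\ge\mu e^{-\sigma t}\|I_0\|\qquad\text{for all } t\ge0\;.
\]
The \emph{network inductivity ratio} \cite[Def.~1]{MMDS} is $\NIR:=1/\inf M_L$. \ER
\end{definition}

For a diagonal matrix $D$ with positive diagonal entries, let $\langle x,y\rangle_D:=x^\top Dy$, with norm $\|\cdot\|_D$. We drop the subscript when $D=\I$. The only spectral fact we need is Rayleigh's principle, whose standard proof is included for completeness.

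\begin{lemma}\label{l:ray}
The second smallest eigenvalue $\lambda_2$ of $\la D$ is positive, has an eigenvector $v\in\im B$, and satisfies
\[
\langle x,\la Dx\rangle_D\ge\lambda_2\|x\|_D^2\qquad\text{for all } x\in\im B\;.
\]
\end{lemma}
\begin{IEEEproof}
The matrix $K=\la D$ is self-adjoint and positive semi-definite for $\langle\cdot,\cdot\rangle_D$, and its image $\im B$ has dimension $n-1$. So zero is a simple eigenvalue, and $\lambda_2>0$ is the least eigenvalue of $K$ on $\im B$. Let $v$ minimize $\langle x,Kx\rangle_D$ over $x\in\im B$ with $\|x\|_D=1$, and let $\lambda$ be the minimum. By the Lagrange condition, $Kv-\lambda v$ is orthogonal to $\im B$ in this inner product. It also lies in $\im B$, so $Kv=\lambda v$. Every eigenvalue of $K$ on $\im B$ is a value of the minimized function, hence $\lambda=\lambda_2$.
\end{IEEEproof}

For $D=\I$, the number $\lambda_2$ is the \emph{algebraic connectivity} of the grid.

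\section{Calculating the Network Inductivity Ratio ($\NIR$)}\label{s:calc}
We first prove the main theorem, and then obtain the non-uniform case by changing the inner product.

\subsection{Uniform Output Impedances}
Let every output consist of a resistance $r_o\ge0$ in series with an inductance $\ell_o>0$. Substituting $V=V_o-r_oI-\ell_o\dot I$ in \eqref{e:lines} gives
\begin{equation}\label{e:RL}
R=r_o\la+r\I\;,\qquad L=\ell_o\la+\ell\I\;.
\end{equation}
Since $L$ is positive definite, \eqref{e:free} has a unique solution. Multiplying \eqref{e:free} by $\1^\top$ gives $r\1^\top I+\ell\1^\top\dot I=0$, so $\1^\top I$ remains zero. Thus $I$ and $\dot I$ lie in $\im B$ at all times. We can now prove \cite[Thm.~1]{MMDS}.

\begin{theorem}\label{t:main}
Let each node of the connected homogeneous network \eqref{e:lines} have the output resistance $r_o\ge0$ and the output inductance $\ell_o>0$, with $\frac{r_o}{\ell_o}<\frac r\ell$. Then
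\begin{equation}\label{e:formula}
\NIR=\frac{\ell_o\lambda_2+\ell}{r_o\lambda_2+r}\;,
\end{equation}
where $\lambda_2$ is the second smallest eigenvalue of $\la$.
\end{theorem}
\begin{IEEEproof}
By \eqref{e:RL} and the hypothesis,
\begin{equation}\label{e:split}
R=aL+b\I\;,\quad a:=\frac{r_o}{\ell_o}\ge0\;,\quad b:=r-a\ell>0\;.
\end{equation}
Put $\kappa:=\ell_o\lambda_2+\ell$ and $\sigma_*:=a+b/\kappa=(r_o\lambda_2+r)/\kappa$. We show that $\sigma_*=\min M_L$.

By \eqref{e:free} and \eqref{e:split}, the vector $w:=\dot I+aI\in\im B$ satisfies $Lw=-bI$. Lemma~\ref{l:ray} and the Cauchy--Schwarz inequality give
\[
\kappa\|w\|^2\le\langle w,Lw\rangle\le b\|w\|\,\|I\|\;,
\]
and hence
\begin{equation}\label{e:speed}
\|\dot I\|\le a\|I\|+\|w\|\le\sigma_*\|I\|\;.
\end{equation}
Therefore $\frac{d}{dt}\|I\|^2\ge-2\sigma_*\|I\|^2$, that is, $e^{2\sigma_*t}\|I(t)\|^2$ is nondecreasing. Thus $\sigma_*\in M_L$, with $\mu=1$.

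The eigenvector $v$ of Lemma~\ref{l:ray} satisfies $Lv=\kappa v$ and $Rv=\sigma_*\kappa v$. So $e^{-\sigma_*t}v$ solves \eqref{e:free}, which excludes every $\sigma<\sigma_*$ from $M_L$.
\end{IEEEproof}

The two terms of $\sigma_*=a+b/\kappa$ have a physical meaning. The first is the decay rate of an output impedance alone. The second is the excess caused by the lines, and it shrinks as the algebraic connectivity grows. This is the diffusion effect identified in \cite{MMDS}. The hypothesis of the theorem says precisely that this excess is positive, which is why the triangle inequality in \eqref{e:speed} loses nothing along $v$.

\begin{remark}
The splitting also covers the case $\frac{r_o}{\ell_o}\ge\frac r\ell$, i.e., $b\le0$, mentioned in \cite[Rem.~1]{MMDS}. Let $\lambda_{\max}$ be the largest eigenvalue of $\la$, and $\bar\kappa:=\ell_o\lambda_{\max}+\ell$. The least eigenvalue of the symmetric matrix $L^{-1}$ is $1/\bar\kappa$, so
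\[
\langle I,\dot I\rangle=-a\|I\|^2-b\langle I,L^{-1}I\rangle\ge-(a+b/\bar\kappa)\|I\|^2\;.
\]
Equality holds along an eigenvector for $\lambda_{\max}$, which lies in $\im B$. Hence \eqref{e:formula} holds with $\lambda_{\max}$ in place of $\lambda_2$. \ER
\end{remark}

\subsection{Non-uniform Output Impedances}
Now scale the output impedance at node $i$ by a factor $d_i>0$, and let $D=\diag(d_1,\dots,d_n)$. Then $V=V_o-D(r_oI+\ell_o\dot I)$, and
\begin{equation}\label{e:RLD}
R=r_o\la D+r\I\;,\qquad L=\ell_o\la D+\ell\I\;.
\end{equation}

\begin{theorem}\label{t:non}
Let node $i$ of the connected homogeneous network \eqref{e:lines} have the output resistance $d_ir_o$ and the output inductance $d_i\ell_o$, where $d_i>0$, $r_o\ge0$, $\ell_o>0$, and $\frac{r_o}{\ell_o}<\frac r\ell$. Then \eqref{e:formula} holds, with $\lambda_2$ the second smallest eigenvalue of $\la D$.
\end{theorem}
\begin{IEEEproof}
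The matrix $L$ is positive definite for $\langle\cdot,\cdot\rangle_D$, and $\1^\top\la D=0$. So the solution of \eqref{e:free} is again unique and stays in $\im B$. The matrices \eqref{e:RLD} satisfy \eqref{e:split}, and the proof of Theorem~\ref{t:main} applies word for word in the inner product $\langle\cdot,\cdot\rangle_D$. It provides the solution $e^{-\sigma_*t}v$ and the bound $\|I(t)\|_D\ge e^{-\sigma_*t}\|I_0\|_D$. In the Euclidean norm, this bound holds with the factor $\mu=\sqrt{\min_id_i/\max_id_i}$. Hence $\sigma_*=\min M_L$.
\end{IEEEproof}

For pure output inductors $\ell_{o_1},\dots,\ell_{o_n}>0$, take $r_o=0$, $\ell_o=1$, and $d_i=\ell_{o_i}$. This gives
\[
\NIR=\frac{\lambda_2+\ell}{r}\;.
\]
As $\la D$ has the same eigenvalues as its transpose, the directed Laplacian $D\la$, this is exactly \cite[Thm.~3]{MMDS}.

In Theorem~\ref{t:non}, all outputs have the same resistance to inductance ratio. For arbitrary positive output resistances and inductances, collected in diagonal matrices $D_r$ and $D_\ell$, we have $R=\la D_r+r\I$ and $L=\la D_\ell+\ell\I$, and \eqref{e:split} need not hold. For this case, \cite[Rem.~4]{MMDS} states without proof that $\NIR$ equals
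\begin{equation}\label{e:claim}
\min_{2\le i\le n}\frac{\lambda_{\ell_i}+\ell}{\lambda_{r_i}+r}\;,
\end{equation}
where $\lambda_{\ell_i}$ and $\lambda_{r_i}$ are the nonzero eigenvalues of $\la D_\ell$ and $\la D_r$. These two matrices need not share eigenvectors, and the next example shows that \eqref{e:claim} can fail.

\begin{example}
\textit{Outputs without a common ratio.}\\
Take a triangle with unit line lengths, so that $\la=3\I-\1\1^\top$. Let $r=\ell=2$, $D_\ell=\diag(3,1,1)$, and $D_r=\diag(1,3,1)$. The vectors $x=(1,-5,4)^\top$ and $y=(-5,1,4)^\top$ form a basis of $\im B$, and
\begin{align*}
Lx&=9\,(1,-3,2)^\top, & Rx&=15\,(1,-3,2)^\top,\\
Ly&=15\,(-3,1,2)^\top, & Ry&=9\,(-3,1,2)^\top.
\end{align*}
The solutions of \eqref{e:free} are therefore the linear combinations of $e^{-5t/3}x$ and $e^{-3t/5}y$, and $\NIR=3/5$. Both $\la D_\ell$ and $\la D_r$ have the eigenvalues $0$, $3$, and $7$. So \eqref{e:claim} equals $1$ or $5/9$, depending on how the nonzero eigenvalues are paired, and neither value is $\NIR$. \ER
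\end{example}

\section{Conclusion}\label{s:concl}
We have given a short proof of the network inductivity formulas in \cite[Thms.~1 and~3]{MMDS}. For connected networks with homogeneous lines, and outputs sharing a resistance to inductance ratio below that of the lines, the identity $R=aL+b\I$ bounds the speed of the currents, and a single eigenvector attains the bound. No matrix exponential, eigenbasis, or comparison of modal rates is needed, and the uniform and non-uniform cases differ only in the choice of inner product. A natural next step is to seek comparably explicit bounds for heterogeneous lines and for outputs without a common ratio.

\end{document}
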